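\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Sxx}{\Sigma_{xx}}
\newcommand{\Sxy}{\Sigma_{xy}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{Global Convergence of Feedback Alignment\\ for Linear Networks of Any Depth and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback Alignment (FA) trains a network by sending errors backwards through fixed matrices. For linear networks with three or more layers, existing proofs of global convergence need the dynamics to split into scalar chains. We prove that the predictor converges for every depth, all widths, every data distribution with finite second moments and every initialization. The only hypothesis is a rank condition on the feedback. It holds almost surely for random feedback, and it is necessary and sufficient for all trajectories to have the same limit. The limit is a least squares solution whenever the network can represent one. Otherwise it is an explicit randomized low-rank approximation of that solution. We also obtain rates, and we treat the forward Euler and single-sample algorithms at every depth.
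\end{abstract}

\section{Introduction}

Backpropagation uses the same weights in its forward and backward passes, which is hard to reconcile with biology. Feedback Alignment \citep{Lillicrap16} uses fixed, usually random, matrices in the backward pass. The resulting update is not a gradient step and may increase the loss. Its convergence is therefore in question even for linear networks.

Consider the network $x\mapsto W_L\cdots W_1x$, with $L\ge2$, $W_\ell\in\R^{h_\ell\times h_{\ell-1}}$, $h_0=d$ and $h_L=o$. Write $\theta=(W_1,\dots,W_L)$, $W_{[a:b]}=W_b\cdots W_a$ and $W=W_{[1:L]}$. Empty products are identities. The data $(x,y)$ have finite second moments, $\Sxx=\E[xx^\top]$, $\Sxy=\E[yx^\top]$, and the loss is $\cL(W)=\frac12\E\|y-Wx\|^2$. FA substitutes a fixed matrix $B_\ell\in\R^{h_\ell\times h_{\ell+1}}$ for $W_{\ell+1}^\top$ in the backward pass. Set
\[
M_\ell=B_\ell\cdots B_{L-1},\qquad M_L=I,\qquad F_\ell(\theta;E)=M_\ell\,E\,W_{[1:\ell-1]}^\top .
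\]
The FA flow is
\begin{equation}\tag{FA}\label{FA}
\dot W_\ell=F_\ell(\theta;\Sxy-W\Sxx),\qquad \ell=1,\dots,L,
\end{equation}
which we abbreviate as $\dot\theta=F(\theta)$. Direct FA \citep{Nokland16} prescribes the $M_\ell$ themselves. If they are injective, it is the special case $B_\ell=M_\ell M_{\ell+1}^+$.

Throughout, $A^+$ is the pseudo-inverse, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius product and norm, and $\|\cdot\|_2$ is the operator norm.

\paragraph{Related and previous work.}
Our starting point is the paper of \citet{GMG21}. They take $\Sxx$, $\Sxy$, the feedback and the initial weights to be diagonal in common orthonormal bases. This forces $\Sxx$ to commute with $\Sxy^\top\Sxy$, and it ties the feedback to the singular vectors of the data. The flow then splits into chains of scalars. Their Theorem~5 proves convergence of such a chain when each layer starts at a prescribed power of the first. They obtain linear rates for the Euler method at $L=2$, and for a modified discretization at every depth.

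For $L=2$, \citet{Lillicrap16} treat zero initialization. \citet[Theorem~8]{BSL18} prove, from any initialization, that the error tends to zero after multiplication by $B_1$. They also treat scalar chains of any length, and leave the general deep system open. \citet{GV22} describe the stationary points for $L=2$, isotropic inputs and Gaussian feedback, and show that these can be far from optimal when the hidden layer is narrow. \citet{HK25} discuss spurious stationary points caused by low-rank feedback.

For nonlinear two-layer networks, \citet{SXL21} prove convergence under strong overparametrization, and \citet{RK24} do so for special separable data. The conservation law of \citet{Lillicrap16} was extended to deep ReLU networks by \citet{RK24}. \citet{Refinetti21} study alignment in deep linear networks started at zero. We know of no earlier global convergence theorem for the full matrix system \eqref{FA} with $L\ge3$.

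\paragraph{Our contributions.}
\begin{itemize}
\item We determine exactly when \eqref{FA} leads every initialization to the same predictor, and we compute that predictor (Theorem~\ref{thm:main}). This removes the assumptions on data, feedback directions and initialization from the convergence theorem of \citet{GMG21}, and adds an $O(1/t)$ rate on average.
\item For injective feedback we treat general convex losses (Theorem~\ref{thm:convex}) and give exponential rates in three settings (Theorem~\ref{thm:exp}).
\item We show that a narrow network of any depth computes a randomized low-rank approximation, and we bound its loss (Corollary~\ref{cor:sketch}).
\item We prove convergence of the unmodified Euler method and of single-sample FA at every depth (Theorems~\ref{thm:euler} and~\ref{thm:sgd}).
\end{itemize}

\section{Warm-up: Shallow networks}

Let $L=2$ and $\Sxx=I$, and let $B=B_1$ be injective. With $E=\Sxy-W_2W_1$, the flow is $\dot W_1=BE$, $\dot W_2=EW_1^\top$. Differentiation gives
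\[
\frac{d}{dt}\Big[\tfrac12\|W_1\|^2-\ip{B^\top}{W_2}\Big]=0,\qquad
\frac{d}{dt}\Big[\tfrac12\|BW_2\|^2-\ip{B\Sxy}{W_1}\Big]=-\|BE\|^2 .
\]
Both identities are known. The first is the trace of the conservation law of \citet{Lillicrap16}. The second underlies the theorem of \citet{BSL18}; see \citet[Appendix~E]{GV22}. Up to a constant, the two brackets add up to
\[
\tfrac12\|W_1-B\Sxy\|^2+\tfrac12\|B(W_2-B^+)\|^2 .
\]
So the loss may go up, but the distance from the weights to one fixed point never does. The weights are therefore bounded, and $\|E\|^2$ is integrable.

The next section builds such a distance for every depth. It also handles narrow layers, where the feedback has a kernel and the error need not tend to zero.

\section{Deep networks}

\subsection{A quadratic Lyapunov function}

For a positive definite $H\in\R^{o\times o}$ and $G\in\R^{h_1\times d}$, define
\[
\cV_{H,G}(\theta)=\tfrac12\|W_1-G\|^2+\tfrac12\sum_{\ell=2}^{L-1}\|W_\ell-B_{\ell-1}^\top\|^2
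+\tfrac12\big\|H^{1/2}(W_L-H^{-1}B_{L-1}^\top)\big\|^2 .
\]
The middle terms measure how far the forward weights are from the transposed feedback weights. Along FA, the derivative of $\cV_{H,G}$ depends on the layers only through their product.

\begin{prop}\label{prop:id}
For all $\theta$ and all $E\in\R^{o\times d}$,
\[
\ip{\nabla\cV_{H,G}(\theta)}{F(\theta;E)}=\ip{HW-M_1^\top G}{E}.
\]
\end{prop}

To choose $H$ and $G$, whiten the target: put $S=\Sxx^{1/2}$ and $Y=\Sxy S^+$. Since $x\in\range S$ almost surely, we have $\Sxy=YS$ and
\[
\cL(W)=\cL_{\min}+\tfrac12\|WS-Y\|^2,
\]
where $\cL_{\min}$ is the minimum over all $o\times d$ matrices. Let $\Pi$ be the orthogonal projector of $\R^d$ onto the row space of $M_1Y$. Define
\begin{equation}\label{limit}
W_\star=Y\Pi S^+,\qquad \Delta(\theta)=(W-W_\star)S,\qquad
D(\theta)=\|\Delta(\theta)\|^2=\E\|Wx-W_\star x\|^2 .
\end{equation}
The rank of $M_1\Sxy$ is at most $k:=\min\{\rank\Sxy,h_1,\dots,h_{L-1}\}$. Our hypothesis is that this bound is attained:
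\begin{equation}\tag{R}\label{R}
\rank(M_1\Sxy)=k .
\end{equation}
Put $Y_\perp=Y(I-\Pi)$. Let $\beta=\|Y_\perp\|_2/\sigma$, where $\sigma$ is the least positive singular value of $M_1Y$, with $\beta=0$ if $Y_\perp=0$. Let $N$ be the orthogonal projector of $\R^o$ onto $(\range Y\Pi)^\perp$. Our choice is
\begin{equation}\label{HG}
H=(1+\beta^2)M_1^\top M_1+N,\qquad G=(1+\beta^2)M_1W_\star .
\end{equation}

\begin{lemma}\label{lem:diss}
Assume \eqref{R}. Then $\mu:=\lambda_{\min}(H)>0$, and $\cV:=\cV_{H,G}$ satisfies, for every $\theta$,
\begin{equation}\label{diss}
\ip{\nabla\cV(\theta)}{F(\theta)}\le-\frac\mu2\,D(\theta),\qquad
\|F(\theta)\|^2\le\Lambda(\theta)\,D(\theta),
\end{equation}
where $\Lambda(\theta)=(1+\beta\|M_1\|_2)^2\sum_{\ell=1}^L\|M_\ell\|_2^2\,\|W_{[1:\ell-1]}S\|_2^2$.
\end{lemma}

\subsection{Global convergence}

\begin{thm}[Main theorem]\label{thm:main}
Fix any depth $L\ge2$, any widths and any data distribution with finite second moments.
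\begin{enumerate}
\item Assume \eqref{R}. For every $\theta(0)$, the solution of \eqref{FA} exists for all $t\ge0$, is bounded, and satisfies
\[
\lim_{t\to\infty}D(\theta(t))=0,\qquad
\int_0^\infty D(\theta(t))\,dt\le\frac{2\,\cV(\theta(0))}{\mu}.
\]
If every hidden width is at least $\rank\Sxy$, then $D=2(\cL(W)-\cL_{\min})$, so the loss tends to its global minimum.
\item If \eqref{R} fails, there are two stationary points with different values of $WS$. Hence no single predictor attracts all initializations.
\item Condition \eqref{R} holds for Lebesgue almost every $(B_1,\dots,B_{L-1})$.
\end{enumerate}
\end{thm}

The proofs of Proposition~\ref{prop:id}, Lemma~\ref{lem:diss} and Theorem~\ref{thm:main} are in Appendix~\ref{app:flow}. When $\Sxx\succ0$, part~1 says that $W(t)\to W_\star$. Theorem~5 of \citet{GMG21} is the case where all widths equal one, the feedback is positive and the initialization follows their scheme.

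The integral bound gives rates. The total time spent with $D>\varepsilon$ is at most $2\cV(\theta(0))/(\mu\varepsilon)$. Also $\min_{s\le t}D(\theta(s))\le\frac2t\int_{t/2}^\infty D=o(1/t)$. By Jensen's inequality, the average $\overline W(t)=\frac1t\int_0^tW(s)\,ds$ satisfies
\[
\E\|\overline W(t)x-W_\star x\|^2\le\frac{2\cV(\theta(0))}{\mu t}.
\]
If $\Sxx\succ0$ and $M_1$ is injective, this improves to $O(t^{-2})$. Indeed, the equation for the first layer integrates to $M_1(W_\star-\overline W(t))\Sxx=(W_1(t)-W_1(0))/t$, and $W_1$ is bounded.

Proposition~\ref{prop:id} holds for any error matrix, so it also applies to losses such as the cross-entropy.

\begin{thm}\label{thm:convex}
Let $M_1$ be injective. Let $f:\R^{o\times d}\to\R$ be convex and bounded below, with locally Lipschitz gradient. Every solution of $\dot\theta=F(\theta;-\nabla f(W))$ exists for all $t\ge0$, and for every $A\in\R^{o\times d}$,
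\[
\int_0^t\big(f(W(s))-f(A)\big)\,ds\le
\tfrac12\|W_1(0)-(M_1^+)^\top A\|^2+\tfrac12\sum_{\ell=2}^{L}\|W_\ell(0)-B_{\ell-1}^\top\|^2 .
\]
In particular, the time average of $f(W)$ tends to $\inf f$. If the infimum is attained, the weights are bounded and $f(W(t))\to\min f$.
\end{thm}

\subsection{Exponential rates}

An exponential rate cannot hold for every initialization, even with two scalar layers \citep[Appendix~A.3]{GMG21}. To state when we can prove one, let $\cI(\theta)$ be the collection of matrices
\[
B_\ell W_{\ell+1}+W_{\ell+1}^\top B_\ell^\top-W_\ell W_\ell^\top,\qquad
(I-M_\ell M_\ell^+)W_\ell,\qquad 1\le\ell<L .
\]
These are the familiar conserved quantities of FA. Call $\theta$ \emph{balanced} if $\cI(\theta)=0$. Zero weights are balanced, and so is the scalar initialization scheme of \citet{GMG21}.

\begin{thm}\label{thm:exp}
Let $\Sxx\succ0$ and let $M_1$ be injective. Assume one of the following.
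\begin{enumerate}
\item[(a)] $o=1$, $\Sxy\ne0$, and $\theta(0)$ lies outside a certain set of Lebesgue measure zero.
\item[(b)] $\theta(0)$ is balanced, $\rank\Sxy=o$, and either $o=1$ or $L=2$.
\item[(c)] $\theta(0)=(0,B_1^\top,\dots,B_{L-2}^\top,aB_{L-1}^\top)$, with $a$ sufficiently large.
\end{enumerate}
Then $\|\theta(t)-\theta_\infty\|\le Ce^{-ct}$ for some $C,c>0$ and some $\theta_\infty$ whose product is $\Sxy\Sxx^{-1}$.
\end{thm}

See Appendix~\ref{app:exp} for the proof. Case (a) extends the almost-everywhere rate of \citet[Theorem~3]{GMG21} from two scalar layers to any depth, hidden widths and input dimension. Case (c) allows any depth and any output dimension. Starting the forward weights at the feedback weights was considered by \citet{BF22}.

\section{Implicit regularization phenomena}

Suppose that some hidden layer is too narrow, so that $k<\rank\Sxy$. The best predictor of rank $k$ projects the rows of $Y$ onto its $k$ leading right singular vectors. By \eqref{limit}, FA projects them onto the row space of the sketch $M_1Y$. The initialization plays no role in this choice. \citet{GV22} identified this projection at the stationary points of two-layer networks with Gaussian feedback. Theorem~\ref{thm:main} shows that it attracts every trajectory at every depth.

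This projection is the output of the randomized range finder of \citet{HMT11}, so their error bound applies. Let $\cL_j$ be the least loss among predictors of rank at most $j$.

\begin{cor}\label{cor:sketch}
Let $k<\rank\Sxy$, and let the entries of $B_1,\dots,B_{L-1}$ be independent standard Gaussians. Almost surely, $\cL(W(t))\to\cL(W_\star)$ for every initialization. The law of $W_\star$ depends on the depth and the hidden widths only through $k$. For $2\le j\le k-2$,
\[
\E_B\sqrt{\cL(W_\star)-\cL_{\min}}\ \le\ \sqrt{\frac{k-1}{k-j-1}}\ \sqrt{\cL_j-\cL_{\min}} .
\]
\end{cor}

For example, with width $2j+1$ the expected root excess loss of FA is at most $\sqrt2$ times that of the best rank-$j$ predictor. The proof is in Appendix~\ref{app:sketch}.

\section{Discrete dynamics}

\subsection{Forward Euler discretization}

Because $\cV$ is quadratic, the argument survives discretization with no change to the algorithm. Consider
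\begin{equation}\label{euler}
\theta^{(n+1)}=\theta^{(n)}+\eta F(\theta^{(n)}).
\end{equation}
Let $\nu=\max\{1,\|H\|_2\}$, and let $\bar\Lambda$ be the maximum of $\Lambda$ on the ellipsoid $\{\cV\le\cV(\theta^{(0)})\}$.

\begin{thm}\label{thm:euler}
Assume \eqref{R}. For any $\theta^{(0)}$ and any $\eta>0$ with $2\eta\nu\bar\Lambda\le\mu$, the iterates \eqref{euler} are bounded and
\[
\sum_{n\ge0}D(\theta^{(n)})\le\frac{4\,\cV(\theta^{(0)})}{\eta\mu}.
\]
In particular, $D(\theta^{(n)})\to0$. Under the hypotheses of Theorem~\ref{thm:exp}, the iterates converge at a linear rate for all sufficiently small $\eta$.
\end{thm}

\subsection{Single-sample updates}

Let $(x_n,y_n)$ be independent samples from the data distribution, and consider
\begin{equation}\label{sgd}
\theta^{(n+1)}=\theta^{(n)}+\eta_nF\big(\theta^{(n)};(y_n-W^{(n)}x_n)x_n^\top\big).
\end{equation}

\begin{thm}\label{thm:sgd}
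Assume \eqref{R} and that the data are bounded. For every $\theta^{(0)}$ and $\delta\in(0,1)$ there is $\varepsilon>0$ with the following property. If the deterministic steps $\eta_n>0$ satisfy $\sum\eta_n=\infty$ and $\sum\eta_n^2\le\varepsilon$, then with probability at least $1-\delta$ the iterates \eqref{sgd} are bounded and $D(\theta^{(n)})\to0$.
\end{thm}

Both theorems are proved in Appendix~\ref{app:disc}, except for the linear rate, which is proved in Appendix~\ref{app:exp}.

\section{Final discussions and insights}

On a linear network, FA steadily reduces a distance to one point of weight space, and the interior layers of that point are the transposed feedback matrices. The speed of this reduction controls the prediction error. Alignment and convergence are thus two consequences of one identity.

Two questions remain open. First, Theorem~\ref{thm:main} gives convergence of the predictor and boundedness of the layers, but we prove that each layer converges only in the cases of Theorem~\ref{thm:exp}. Second, our general rates concern averages and best iterates. We do not know whether almost every initialization converges exponentially when $o\ge2$. The exponents in Theorem~\ref{thm:exp} are also not explicit, unlike those available for scalar chains.

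\appendix

\section{Convergence of the FA flow}\label{app:flow}

\subsection{Proof of Proposition~\ref{prop:id}}

Write $F_\ell=F_\ell(\theta;E)$. Since $B_\ell M_{\ell+1}=M_\ell$,
\begin{equation}\label{link}
B_\ell F_{\ell+1}=M_\ell EW_{[1:\ell]}^\top=F_\ell W_\ell^\top,\qquad 1\le\ell<L .
\end{equation}
Taking traces gives $\ip{B_\ell^\top}{F_{\ell+1}}=\ip{W_\ell}{F_\ell}$. Now expand:
\[
\ip{\nabla\cV_{H,G}}{F}
=\sum_{\ell=1}^{L-1}\Big(\ip{W_\ell}{F_\ell}-\ip{B_\ell^\top}{F_{\ell+1}}\Big)
+\ip{HW_L}{F_L}-\ip{G}{F_1}.
\]
The sum vanishes. The last two terms equal $\ip{HW}{E}-\ip{M_1^\top G}{E}$. \qed

\subsection{Proof of Lemma~\ref{lem:diss}}

Since $Y=\Sxy S^+$ and $\Sxy=YS$, we have $\rank Y=\rank\Sxy$ and $\rank M_1Y=\rank M_1\Sxy=k$. Moreover $\range\Pi\subseteq\row Y\subseteq\range S$, so $W_\star S=Y\Pi$. It follows that
\begin{equation}\label{basic}
\Sxy-W\Sxx=(Y_\perp-\Delta)S,\qquad M_1Y_\perp=0,\qquad NW_\star=0 .
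\end{equation}

\paragraph{Positivity of $H$.}
The matrix $M_1Y\Pi=M_1Y$ has rank $k$, and $Y\Pi$ has rank at most $k$. Hence $M_1$ is injective on $\range Y\Pi=\ker N$. The two positive semidefinite summands of $H$ thus have no common null vector, and $H\succ0$.

\paragraph{Two formulas.}
By \eqref{HG} and \eqref{basic}, $M_1^\top G=HW_\star$. Proposition~\ref{prop:id} and \eqref{basic} then give
\begin{align}
\ip{\nabla\cV}{F}&=\ip{H\Delta}{Y_\perp-\Delta}=-\ip{H\Delta}{\Delta}+\ip{N\Delta}{Y_\perp},\label{dV}\\
F_\ell&=M_\ell(Y_\perp-\Delta)(W_{[1:\ell-1]}S)^\top .\label{Fl}
\end{align}

\paragraph{Case $k=\rank Y$.}
Here $\row M_1Y=\row Y$, so $Y_\perp=0$. Both bounds in \eqref{diss} follow at once.

\paragraph{Case $k<\rank Y$.}
There is a hidden layer $b$ with $h_b=k$. Given $\theta$, let $P$ be the orthogonal projector onto a $k$-dimensional subspace of $\R^d$ that contains the $k$ rows of $W_{[1:b]}S$. Then
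\begin{equation}\label{P}
W_{[1:\ell]}S=W_{[1:\ell]}SP\qquad\text{for all }\ell\ge b .
\end{equation}
We compare $P$ with $\Pi$ by a subspace perturbation argument in the style of \citet{Wedin72}. Both projectors have rank $k$, so
\[
\|(I-\Pi)P\|^2=k-\tr(\Pi P)=\|\Pi(I-P)\|^2 .
\]
Next, $M_1Y=M_1(WS-\Delta)$, and $WS(I-P)=0$ by \eqref{P}. Therefore
\[
\sigma\|\Pi(I-P)\|\le\|M_1Y(I-P)\|=\|M_1\Delta(I-P)\|\le\|M_1\Delta\| .
\]
Since $Y_\perp=Y_\perp(I-\Pi)$, the last two displays give
\begin{equation}\label{angle}
\|Y_\perp P\|\le\beta\|M_1\Delta\| .
\end{equation}
By \eqref{basic} and \eqref{P}, $N\Delta=NWS=N\Delta P$. Consequently
\[
\ip{N\Delta}{Y_\perp}=\ip{N\Delta}{Y_\perp P}
\le\tfrac12\|N\Delta\|^2+\tfrac12\beta^2\|M_1\Delta\|^2\le\tfrac12\ip{H\Delta}{\Delta}.
\]
Together with \eqref{dV}, this proves the first bound in \eqref{diss}.

For the second bound, let first $\ell\le b$. Then $\ker M_\ell\subseteq\ker M_1$ and $\rank M_\ell\le h_b=k\le\rank M_1$. So the two kernels coincide, and $M_\ell Y_\perp=0$. If $\ell>b$, then \eqref{P} allows us to replace $Y_\perp$ by $Y_\perp P$ in \eqref{Fl}, and \eqref{angle} applies. In both cases
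\[
\|F_\ell\|\le(1+\beta\|M_1\|_2)\,\|M_\ell\|_2\,\|W_{[1:\ell-1]}S\|_2\,\|\Delta\| .
\]
Squaring and summing over $\ell$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part 1.}
The field $F$ is polynomial, so there is a unique maximal solution. By Lemma~\ref{lem:diss} it stays in the compact set $\{\cV\le\cV(\theta(0))\}$, and hence it is global. Integrating \eqref{diss} and using $\cV\ge0$ gives the integral bound. The solution is bounded, so $t\mapsto D(\theta(t))$ is Lipschitz. A nonnegative integrable Lipschitz function tends to zero. Finally, if $k=\rank\Sxy$, then $W_\star S=Y$ and $D=2(\cL(W)-\cL_{\min})$.

\paragraph{Part 2.}
Suppose $j:=\rank M_1Y<k$, and let $r\in\{j,j+1\}$. Choose $O\in\R^{d\times r}$ with orthonormal columns such that $\row M_1Y\subseteq\range O\subseteq\row Y$. Since $r\le k$, there are $J_\ell\in\R^{h_\ell\times r}$ with orthonormal columns for $1\le\ell<L$. Set
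\[
W_1=J_1O^\top S^+,\qquad W_\ell=J_\ell J_{\ell-1}^\top\quad(1<\ell<L),\qquad W_L=YOJ_{L-1}^\top,
\]
with $\theta=0$ if $r=0$. Then $WS=YOO^\top$, and the error matrix is $E=Y(I-OO^\top)S$. We have $M_1E=0$ and $EW_1^\top=0$, so $F(\theta)=0$. The matrix $WS$ has rank $r$, so the two choices of $r$ give different values of $WS$.

\paragraph{Part 3.}
The claim is trivial if $k=0$. Otherwise choose $J_\ell\in\R^{h_\ell\times k}$ with orthonormal columns for $1\le\ell\le L$, with $\range J_L\subseteq\range\Sxy$. For $B_\ell=J_\ell J_{\ell+1}^\top$, the matrix $M_1\Sxy=J_1J_L^\top\Sxy$ has rank $k$. Thus some $k\times k$ minor of $M_1\Sxy$ is a nonzero polynomial in the entries of the $B_\ell$. Its zero set has measure zero. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

Take $H=I$ and $G=(M_1^+)^\top A$, so that $M_1^\top G=A$. By Proposition~\ref{prop:id} and convexity,
\[
\frac{d}{dt}\cV_{I,G}=\ip{A-W}{\nabla f(W)}\le f(A)-f(W).
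\]
The right side is bounded above, which rules out blow-up in finite time. Integration gives the stated inequality. Dividing by $t$, letting $t\to\infty$ and then taking the infimum over $A$ gives the limit of the time average. If $A$ is a minimizer, then $\cV_{I,G}$ is nonincreasing and the weights are bounded. The function $f(W(t))-f(A)$ is then nonnegative, integrable and Lipschitz, so it tends to zero. \qed

\section{Implicit regularization: proof of Corollary~\ref{cor:sketch}}\label{app:sketch}

We use \citet[Theorem~10.5]{HMT11}, which reads as follows. Let $A\in\R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $j,p\ge2$ with $j+p\le\min\{m,n\}$, and let $\Omega\in\R^{n\times(j+p)}$ be standard Gaussian. If $P_{A\Omega}$ is the orthogonal projector onto $\range A\Omega$, then
\[
\E\|(I-P_{A\Omega})A\|\le\Big(1+\frac{j}{p-1}\Big)^{1/2}\Big(\sum_{i>j}\sigma_i^2\Big)^{1/2}.
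\]

Almost surely \eqref{R} holds, so Theorem~\ref{thm:main} gives the convergence. In that event $\rank M_1=k$, because some hidden width equals $k$. The law of $M_1$ is invariant under right multiplication by orthogonal matrices. Hence $\row M_1$ is a uniformly distributed $k$-dimensional subspace of $\R^o$. It has the same law as $\range\Omega$, for $\Omega\in\R^{o\times k}$ standard Gaussian. So $\Pi$ has the law of $P_{Y^\top\Omega}$, which depends only on $Y$ and $k$.

We have $2(\cL(W_\star)-\cL_{\min})=\|(I-\Pi)Y^\top\|^2$. By the Eckart--Young theorem, $2(\cL_j-\cL_{\min})=\sum_{i>j}\sigma_i(Y)^2$. Apply the quoted bound with $A=Y^\top$ and $p=k-j$. \qed

\section{Convergence of the discrete algorithms}\label{app:disc}

Write $\cV_n=\cV(\theta^{(n)})$ and $D_n=D(\theta^{(n)})$.

\subsection{Proof of Theorem~\ref{thm:euler}, first part}

The Hessian of $\cV$ is constant and has norm $\nu$. If $\cV_n\le\cV_0$, then \eqref{diss} gives
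\[
\cV_{n+1}\le\cV_n-\frac{\eta\mu}{2}D_n+\frac{\eta^2\nu\bar\Lambda}{2}D_n\le\cV_n-\frac{\eta\mu}{4}D_n .
\]
By induction this holds for all $n$, so the iterates stay in the initial ellipsoid. Summing over $n$ gives the bound. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}

We use a stopped form of the argument of \citet{RS71}. Assume $\varepsilon\le1$, so that $\eta_n\le1$. Let $\rho=(\cV_0+1)/\delta$ and $\tau=\inf\{n:\cV_n>\rho\}$. Write $\E_n$ for the expectation given the samples with index less than $n$.

On $\{n<\tau\}$, the direction in \eqref{sgd} is bounded by a constant and has conditional mean $F(\theta^{(n)})$. On $\{\cV\le\rho\}$, both $\|\nabla D\|$ and $\|F\|$ are $O(\sqrt D)$. Taylor's formula and \eqref{diss} thus give a constant $C\ge1$, independent of the steps, such that on $\{n<\tau\}$
\[
\E_n\cV_{n+1}\le\cV_n-\tfrac\mu2\eta_nD_n+C\eta_n^2,\qquad
\E_nD_{n+1}\le D_n+C\eta_nD_n+C\eta_n^2 .
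\]
Take $\varepsilon=1/C$ and $\gamma=2C/\mu$. Stopped at $\tau$, the processes
\[
X_n=\cV_n+\frac\mu2\sum_{i<n}\eta_iD_i+C\sum_{i\ge n}\eta_i^2,\qquad
X_n'=D_n+\gamma\cV_n+(1+\gamma)C\sum_{i\ge n}\eta_i^2
\]
are nonnegative supermartingales, so they converge almost surely. Since $X_0\le\cV_0+1$, the maximal inequality gives $\mathbb P(\tau<\infty)\le\delta$.

On $\{\tau=\infty\}$, convergence of $X_n$ shows that $\sum\eta_iD_i<\infty$ and that $\cV_n$ converges. Convergence of $X_n'$ then shows that $D_n$ converges. Its limit is zero because $\sum\eta_i=\infty$. \qed

\section{Exponential and linear rates}\label{app:exp}

In this appendix $\Sxx\succ0$ and $M_1$ is injective. Then \eqref{R} holds, $Y_\perp=0$, $W_\star=\Sxy\Sxx^{-1}$ and $F(\theta)=F(\theta;-\Delta S)$. Define a linear operator on $\R^{o\times d}$ by
\begin{equation}\label{K}
\cK_\theta X=\mathrm d\Delta(\theta)\,F(\theta;XS)
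=\sum_{\ell=1}^LW_{[\ell+1:L]}M_\ell\,X\,S\,W_{[1:\ell-1]}^\top W_{[1:\ell-1]}S .
\end{equation}
Along the flow, $\dot\Delta=-\cK_\theta\Delta$. Call $\cK_\theta$ \emph{hyperbolic} if none of its eigenvalues has zero real part.

We now let $\cV$ be any function $\cV_{H,G}$ that satisfies the first bound in \eqref{diss} for some $\mu>0$. The proofs of Theorem~\ref{thm:main}, part~1, and of the first part of Theorem~\ref{thm:euler} apply to any such function. For an initialization $\theta_0$ and $\varepsilon\ge0$, define the compact set
\[
\cZ_\varepsilon=\{\theta:\ \cV(\theta)\le\cV(\theta_0),\ \|\cI(\theta)-\cI(\theta_0)\|\le\varepsilon,\ D(\theta)\le\varepsilon\}.
\]

\begin{lemma}\label{lem:hyp}
Suppose that $\cK_\theta$ is hyperbolic for every $\theta\in\cZ_0$. Then the flow from $\theta_0$ converges exponentially to a point with $D=0$. For all sufficiently small $\eta$, so do the Euler iterates.
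\end{lemma}

\begin{proof}
\emph{A local Lyapunov function.} Let $\cK$ be hyperbolic, with spectral projections $P_+$ and $P_-$ for the right and left half-planes. The self-adjoint operator
\[
Q=\int_0^\infty\Big[(e^{-t\cK}P_+)^\top e^{-t\cK}P_+-(e^{t\cK}P_-)^\top e^{t\cK}P_-\Big]dt
\]
satisfies $Q\cK+\cK^\top Q=P_+^\top P_++P_-^\top P_-\succ0$. Positivity of $Q\cK+\cK^\top Q$ is an open condition on $\cK$ and a convex condition on $Q$. A partition of unity and a rescaling therefore give a smooth family of self-adjoint operators $Q_\theta$, defined for all $\theta$, such that $\ip{Q_\theta X}{\cK_\theta X}\ge\|X\|^2$ for $\theta$ in a neighbourhood of $\cZ_0$. By compactness, this neighbourhood contains $\cZ_\varepsilon$ for small $\varepsilon$.

Put $q(\theta)=\ip{Q_\theta\Delta}{\Delta}$. Since $\|F\|=O(\sqrt D)$, we have $\ip{\nabla q}{F}\le-2D+O(D^{3/2})$ on $\cZ_\varepsilon$. Hence we can fix $\varepsilon>0$ and $C>0$ such that
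\begin{equation}\label{q}
\ip{\nabla q}{F}\le-D\quad\text{and}\quad|q|\le CD\qquad\text{on }\cZ_\varepsilon .
\end{equation}

\emph{The flow.} By \eqref{link} and $\range F_\ell\subseteq\range M_\ell$, we have $\mathrm d\cI(\theta)F(\theta)=0$. Since also $D\to0$, the solution lies in $\cZ_\varepsilon$ for all large $t$. For such $t$, integrating \eqref{q} gives
\[
R(t):=\int_t^\infty D(\theta(s))\,ds\le q(\theta(t))\le CD(\theta(t))=-C\dot R(t).
\]
So $R$ decays exponentially. By \eqref{diss}, $\int_t^{t+1}\|\dot\theta\|\le(\bar\Lambda R(t))^{1/2}$. Thus $\theta(t)$ converges exponentially.

\emph{The Euler iterates.} The map $\cI$ is quadratic and $\mathrm d\cI\,F=0$. So step $n$ changes $\cI$ by $O(\eta^2D_n)$. Since $\sum D_n=O(1/\eta)$, the total change is $O(\eta)$. For small $\eta$, the iterates therefore lie in $\cZ_\varepsilon$ for all large $n$.

The Hessian of $q$ is bounded on the convex set $\{\cV\le\cV(\theta_0)\}$. For small $\eta$ and large $n$ it follows that
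\[
q(\theta^{(n+1)})\le q(\theta^{(n)})-\eta D_n+O(\eta^2D_n)\le q(\theta^{(n)})-\tfrac\eta2D_n .
\]
Summing gives $R_n:=\sum_{i\ge n}D_i\le2CD_n/\eta$, and so $R_{n+1}\le(1-\frac{\eta}{2C})R_n$. Since $\|\theta^{(n+1)}-\theta^{(n)}\|\le\eta(\bar\Lambda R_n)^{1/2}$, the iterates converge at a linear rate.
\end{proof}

To prove Theorem~\ref{thm:exp} and the last claim of Theorem~\ref{thm:euler}, it remains to check hyperbolicity on $\cZ_0$ in each case.

\paragraph{Level sets of $\cI$ when $o=1$.}
Here $M_\ell=m_\ell$ is a nonzero vector and $c_\ell=W_{[\ell+1:L]}m_\ell$ is a scalar. By \eqref{K}, $\cK_\theta$ is right multiplication by the symmetric matrix
\begin{equation}\label{Ksym}
\sum_{\ell=1}^Lc_\ell\,S\,W_{[1:\ell-1]}^\top W_{[1:\ell-1]}S .
\end{equation}
It is therefore hyperbolic exactly when it is invertible.

Let $\theta_0=(W_\ell^0)_\ell$, and suppose $\cI(\theta)=\cI(\theta_0)$. The linear components of $\cI$ give $W_\ell=W_\ell^0+m_\ell u_\ell^\top$ for some vectors $u_\ell$; for $\ell=L$ this is automatic. The quadratic components give
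\[
m_\ell u_{\ell+1}^\top+u_{\ell+1}m_\ell^\top=m_\ell w_\ell^\top+w_\ell m_\ell^\top,\qquad
w_\ell=W_\ell^0u_\ell+\tfrac12\|u_\ell\|^2m_\ell .
\]
Since $m_\ell\ne0$, this forces $u_{\ell+1}=w_\ell$. Hence $\theta$ is determined by $u=u_1\in\R^d$. Write $T(u,\theta_0)$ for the point that this recursion produces from any $u$. The map $T$ is polynomial.

\paragraph{Case (a).}
Let $\Phi(u,\theta_0)=\Delta(T(u,\theta_0))$. For fixed $u$, the vector $u_\ell$ depends only on $W_1^0,\dots,W_{\ell-1}^0$. So $\partial T/\partial\theta_0$ is block triangular with identity blocks on the diagonal, and is invertible. At a zero of $\Phi$ we have $W=W_\star\ne0$. Then $W_{[2:L]}\ne0$, and $\partial\Delta/\partial W_1$ is onto. Thus $0$ is a regular value of $\Phi$.

The parametric transversality theorem \citep[Chapter~2, \S3]{GP74} says that a regular value of a smooth map $\Phi(u,\theta_0)$ is a regular value of $\Phi(\cdot,\theta_0)$ for almost every $\theta_0$. Fix such a $\theta_0$. The recursion gives $\mathrm du_{\ell+1}=W_\ell\,\mathrm du_\ell$. At $\theta=T(u,\theta_0)$ we therefore have
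\[
\partial_uT\,v=F(\theta;v^\top),\qquad \partial_u\Phi\,v=\cK_\theta(v^\top S^{-1}).
\]
Every point of $\cZ_0$ has the form $T(u,\theta_0)$ with $\Phi(u,\theta_0)=0$. So $\cK_\theta$ is invertible on $\cZ_0$.

\paragraph{Case (b), $o=1$.}
On $\cZ_0$ we have $\cI(\theta)=0=\cI(0)$, so $\theta=T(u,0)$ for some $u$. Then $W_\ell=m_\ell u_\ell^\top$ and
\[
W_{\ell+1}m_\ell=\tfrac12\|u_\ell\|^2\|m_\ell\|^2m_{\ell+1}.
\]
Since $W=W_\star\ne0$, no $u_\ell$ vanishes. Hence every $c_\ell$ is positive, and \eqref{Ksym} is at least $c_1\Sxx\succ0$.

\paragraph{Case (b), $L=2$.}
Write $B=B_1$. On $\cZ_0$ we have $BW_2+W_2^\top B^\top=W_1W_1^\top$, and $W_1=BU$ for some $U\in\R^{o\times d}$. The matrix $U$ has rank $o$, because $W_2BU=W_\star$ does. For $X\ne0$ put $\tilde X=BXS$. By \eqref{K},
\[
\ip{B\cK_\theta X}{BX}=\ip{BW_2\tilde X}{\tilde X}+\|\tilde XW_1^\top\|^2
\ge\tfrac12\|W_1^\top\tilde X\|^2=\tfrac12\|U^\top B^\top BXS\|^2>0 .
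\]
So $\cK_\theta$ has positive definite symmetric part for the inner product $\ip{B\,\cdot}{B\,\cdot}$. All its eigenvalues therefore have positive real part.

\paragraph{Case (c).}
Take $H=I/a$ and $G=(M_1^+)^\top W_\star/a$. Proposition~\ref{prop:id} gives $\ip{\nabla\cV}{F}=-D/a$, and $\cV(\theta_0)=\frac12\|G\|^2=O(a^{-2})$. As $a\to\infty$ we thus have, uniformly on $\cZ_0$,
\[
W_1=O(a^{-1}),\qquad W_\ell=B_{\ell-1}^\top+O(a^{-1})\quad(1<\ell<L),\qquad W_L=aB_{L-1}^\top+O(a^{-1/2}).
\]
In particular $W_{[2:L]}=aM_1^\top+O(1)$. Each term of \eqref{K} with $\ell\ge2$ contains $W_1$ twice and $W_L$ at most once, so it is $O(a^{-1})\|X\|$. Hence
\[
\ip{\cK_\theta X}{X}\ge a\|M_1XS\|^2-O(1)\|X\|^2 .
\]
For large $a$ this is positive for all $X\ne0$, so $\cK_\theta$ is hyperbolic on $\cZ_0$. \qed

\end{document}
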